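# On the Convex Elicitability of Smooth Losses and the Kernel Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistics such as the modal interval are defined by nonconvex losses, and they jump when one peak of a distribution overtakes another. We ask when such a statistic can still be recovered exactly, for all distributions, by minimizing a convex loss in finitely many variables. For smooth losses with a compact convex report set in $\mathbb R^d$ and an infinite compact outcome space, we give a characterization: convex elicitation complexity is bounded in a neighborhood of a loss if and only if the number of tied Bayes acts is. In that case an explicit moment surrogate of fixed degree is exact and has a linear regret bound. It follows that, on a bounded interval, the mode smoothed by a symmetric unimodal window has finite complexity whenever the window is analytic or quasi-analytic. Every other Denjoy–Carleman smoothness class contains a window for which this fails. For the standard Gaussian window and outcomes in a ball of radius $B$, we find the exact complexity on the line, which is asymptotic to $B^2/2$. In higher dimensions it is finite for $B<\sqrt2$ and infinite for $B>\sqrt2$.

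## 1 Introduction

A loss function elicits a statistic if minimizing the expected loss returns that statistic (Gneiting 2011). When no suitable loss exists, one may elicit a vector instead and recover the statistic through a link function. The least dimension needed is the elicitation complexity (Lambert et al. 2008; Frongillo and Kash 2015). For estimation, it matters most whether this can be done with a convex loss, or with finitely many estimating equations.

For the mode, the known answers are negative. It is not elicitable (Heinrich 2014), even for densities with a single local maximum (Heinrich-Mertsching and Fissler 2022). Dearborn and Frongillo (2020) show that no finite system of estimating equations determines the mode or the modal interval, although the latter is elicitable. Their proof arranges more nearly tied bumps than there are equations. They relate the result to the discontinuity of these statistics, express doubt that effective empirical risk minimization schemes exist for them, and ask what convex losses can achieve.

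Behind this lies a general question: which nonconvex losses can be replaced exactly by a finite-dimensional convex one? Published positive results cover continuous real-valued properties of finitely many outcomes, under regularity conditions (Finocchiaro and Frongillo 2018), and losses of finite rank (Ramaswamy and Agarwal 2016). Neither applies to the Gaussian kernel mode (Parzen 1962) or the Cauchy location estimator, which are discontinuous and have losses of infinite rank.

Our main result is that, for smooth losses on compact spaces, many ties are the only obstacle to a stable convex reformulation. If the number of Bayes acts stays bounded under small smooth perturbations of the loss, then a convex surrogate of fixed dimension is exact for every distribution. If it does not, and there are infinitely many outcomes, then the complexity is unbounded under such perturbations. Bayes acts may be tied, degenerate, or on the boundary, and reports may have any finite dimension. For real-valued reports, the same criterion governs the number of estimating equations.

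We then apply this result to modal intervals with smoothed edges, for bounded outcomes. A Denjoy–Carleman smoothness class guarantees finite complexity exactly when it contains no bump function. For the Gaussian window, the complexity on the line increases at the largest zeros of the Hermite polynomials, and in higher dimensions it passes from finite to infinite at radius $\sqrt2$.

Our lower bounds use the known method of flats (Ramaswamy and Agarwal 2016; Dearborn and Frongillo 2020; Finocchiaro et al. 2021). Our surrogate is also known, as a relaxation for continuous graphical models (Fix and Agarwal 2014; Bauermeister et al. 2022) related to the moment hierarchy of Lasserre (2001). Bauermeister et al. show in their setting that its error tends to zero as the degree grows, and Nie (2014) proves finite convergence of Lasserre's hierarchy for a polynomial problem with nondegenerate minima. What is new here is exactness at a single finite degree, for nonpolynomial losses and all distributions at once.

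## 2 Setting

Let $\mathcal Y$ be a compact metric space of outcomes, and $\mathcal P$ the weakly compact set of all Borel probability measures on $\mathcal Y$. Reports lie in a compact convex set $T\subset\mathbb R^d$ with nonempty interior. A loss is a bounded function $L:T\times\mathcal Y\to\mathbb R$, measurable in $y$ and lower semicontinuous in $t$. Write $L_y=L(\cdot,y)$, and define the risk, the regret, and the set of Bayes acts by
$$R_P(t)=E_PL(t,Y),\qquad f_P=R_P-\min_T R_P,\qquad \Gamma(P)=\{t\in T:f_P(t)=0\}.$$
We let $\operatorname{ties}(L)=\sup_P|\Gamma(P)|$, and abbreviate $\int F\,d\nu$ to $\nu(F)$.

**Definition 1 (Convex Elicitation Complexity).** A convex surrogate of dimension $k$ consists of a convex set $C\subseteq\mathbb R^k$, a function $\ell:C\times\mathcal Y\to\mathbb R$, and a link $\psi:C\to T$, where $\ell(u,y)$ is convex in $u$ and bounded and measurable in $y$. It is *exact* if, for every $P$, the function $E_P\ell(\cdot,Y)$ attains its minimum and $\psi$ maps every minimizer into $\Gamma(P)$. We write $\operatorname{cvx}(L)$ for the least dimension of an exact surrogate.

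For example, a loss $\sum_{i=1}^k g_i(t)h_i(y)$ has $\operatorname{cvx}(L)\le k$, since squared error elicits the means of the $h_i$. The next definition is that of Dearborn and Frongillo, with the link allowed to break ties.

**Definition 2 (Identification Complexity).** A map $\hat\Gamma:\mathcal P\to\mathcal R\subseteq\mathbb R^k$ is identifiable if there is $V:\mathcal R\times\mathcal Y\to\mathbb R^k$ with $\hat\Gamma(P)=u\iff E_PV(u,Y)=0$. We write $\operatorname{iden}(L)$ for the least $k$ such that $\psi(\hat\Gamma(P))\in\Gamma(P)$ for all $P$, for some identifiable $\hat\Gamma$ and some link $\psi$.

Reports can be relabeled injectively, so this quantity simply counts equations. Either complexity is infinite if no $k$ qualifies.

**Definition 3 (Smooth Loss).** A loss is smooth if all of its derivatives in $t$ are continuous on $T\times\mathcal Y$. Let $\|L\|_n$ be the largest absolute value of any such derivative of order at most $n$. A quantity is *bounded near* $L$ if, for some $n$ and $\varepsilon>0$, it is bounded over the smooth losses $L'$ with $\|L'-L\|_n<\varepsilon$.

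We use the same norms for functions of $t$ alone. Finally, we define the surrogate used in all of our convex upper bounds.

**Definition 4 (Moment Surrogate).** Given continuous functions $g_1,\dots,g_k$ on $T$, the moments of a probability measure $\nu$ on $T$ are $(\nu(g_1),\dots,\nu(g_k))$. On the convex set $C$ of all such vectors, let
$$\ell(u,y)=\min\{\nu(L_y):\nu\text{ has moments }u\}.$$
The moment surrogate of *degree* $D$ uses the $k=\binom{D+d}{d}-1$ nonconstant monomials of degree at most $D$.

Mixing measures shows that $\ell$ is convex in $u$. For $D=1$ it is the convex envelope of $L_y$. Exactness is far from automatic, because the minimizing $\nu$ is chosen after seeing $y$.

## 3 Possibility

We begin with the known obstruction, in the form we will use.

**Lemma 1.** *Suppose $\operatorname{cvx}(L)\le k$ or $\operatorname{iden}(L)\le k$.*

*(a) Let $P=\sum_{i=1}^n w_iQ_i$ be a mixture with all $w_i>0$. There are $r\in\Gamma(P)$ and a subspace $H\subseteq\mathbb R^n$ of codimension at most $k$ such that, for each $a\in H$, the function $R_a=\sum_i a_iR_{Q_i}$ satisfies $|R_a-R_a(r)|\le C_af_P$ on $T$, for some constant $C_a$.*

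*(b) If $t_0,\dots,t_M\in\Gamma(P)$ and the functions $L(t_j,\cdot)-L(t_0,\cdot)$, $1\le j\le M$, are linearly independent in $L^1(P)$, then $k\ge M$.*

*Proof.* (a) We find $r$ and vectors $v_i\in\mathbb R^k$ with $\sum w_iv_i=0$, such that $r$ is a Bayes act for every mixture whose weights satisfy this equation. For an identifiable map, put $u=\hat\Gamma(P)$ and $v_i=E_{Q_i}V(u,Y)$. For a convex surrogate, let $u$ be optimal for $P$. The sum rule (Rockafellar 1970, Theorem 23.8) then supplies suitable subgradients $v_i$ of $E_{Q_i}\ell(\cdot,Y)$ at $u$. In both cases take $r=\psi(u)$ and $H=\{a:\sum a_iv_i=0\}$. For $a\in H$ and small $s>0$, the point $r$ minimizes both $R_P+sR_a$ and $R_P-sR_a$, which gives the bound.

(b) Take the $Q_i$ to be the conditional distributions of $P$ on a finite partition, fine enough that the $M$ linear forms $a\mapsto R_a(t_j)-R_a(t_0)$ are independent. By (a), they all vanish on $H$. ∎

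Our main theorem shows that, up to small perturbations, there is no other obstruction.

**Theorem 1.** *Let $L$ be a smooth loss and let $\mathcal Y$ be infinite. The following are equivalent.*

*(i) $\operatorname{ties}$ is bounded near $L$.*

*(ii) $\operatorname{cvx}$ is bounded near $L$.*

*(iii) There are a degree $D$ and a link $\psi$ such that, for every smooth loss in some neighborhood of $L$, the moment surrogate of degree $D$ is exact. Moreover, with $k$ its dimension,*
$$f_P(\psi(u))\le 2(k+1)\Big(E_P\ell(u,Y)-\min_{u'}E_P\ell(u',Y)\Big)\quad\text{for all }P\text{ and }u.\tag{1}$$

*When $d=1$, they are also equivalent to each of the following.*

*(iv) $\operatorname{iden}$ is bounded near $L$.*

*(v) For every $P$ and $r\in\Gamma(P)$, some derivative $R_P^{(j)}(r)$ with $j\ge1$ is nonzero.*

The neighborhoods cannot be dropped from the equivalence. A loss which ignores $y$ needs no surrogate, however many minimizers it has.

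We outline the main implication, from (i) to (iii), and defer the details to Appendix A. Approximating $L$ uniformly by polynomials is not enough, as any error can reverse a close contest between two minima. Instead we approximate each $L_y$ by a polynomial with error at most $f_P(t)/5$ at every $t$. The polynomial may depend on $P$, but its degree may not. Two measures with the same moments then have nearly the same loss for every $y$, up to a fraction of their regret, so choosing $\nu$ after seeing $y$ cannot make a bad report look optimal.

Such polynomials come from interpolation, provided the regret can be small only near a bounded number of points. The key step is to deduce this from the bound on ties.

**Lemma 2.** *Given $T$, $M$, $n$ and $\varepsilon>0$, there is $c>0$ with the following property. Let $f\ge0$ be continuous on $T$, and suppose $f+q$ has at most $M$ minimizers for every polynomial $q$ with $\|q\|_n<\varepsilon$. Then there are $x_1,\dots,x_M\in T$ such that*
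$$f(t)\ge c\prod_{i=1}^M|t-x_i|^4\qquad\text{for all }t\in T.$$

The $x_i$ are weighted Fekete points, a device from potential theory (Saff and Totik 1997). If the inequality failed, a small polynomial perturbation would create $M+1$ ties.

For $d=1$, condition (v) is easy to check. For instance, the Cauchy loss $\log(1+(t-y)^2)$ has analytic nonconstant risks, so both of its complexities are finite on bounded intervals. In higher dimensions we have the following test, which allows singular Hessians.

**Proposition 1.** *Let $L$ be smooth. Suppose that for every $P$ and $r\in\Gamma(P)$, the point $r$ is interior to $T$, the risk $R_P$ is analytic near $r$, and $r$ is an isolated zero of $\nabla R_P$ in $\mathbb C^d$. Then $\operatorname{ties}$ is bounded near $L$.*

## 4 Implications for the Kernel Mode

A *window* is an even, upper semicontinuous probability density $K:\mathbb R\to[0,\infty)$ which is nonincreasing on $[0,\infty)$. The *kernel mode* on $\mathcal Y=T=[-B,B]$ is elicited by $L(t,y)=-K(t-y)$, and consists of the maximizers of $K*P$ on $T$. The uniform window gives the midpoint of the modal interval.

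To compare degrees of smoothness, let $(b_n)$ be a log-convex positive sequence with $b_0=1$. Its *Denjoy–Carleman class* consists of the smooth $F$ on $\mathbb R$ with $\sup|F^{(n)}|\le A^{n+1}b_n$ for some $A$ and all $n$. The class is *quasi-analytic* if its members are determined by their Taylor series at any one point. This holds if and only if $\sum b_{n-1}/b_n=\infty$ (Rudin 1987, Theorem 19.11).

**Corollary 1.** *If the window $K$ is real-analytic or lies in a quasi-analytic class, both complexities of the kernel mode are finite for every $B$. If $K$ vanishes outside $[-\varepsilon,\varepsilon]$, both are infinite for every $B>\varepsilon$. For either complexity, all windows in a Denjoy–Carleman class have finite complexity for all $B$ if and only if the class is quasi-analytic.*

*Proof.* In the first case $K*P$ has the same regularity as $K$. If (v) failed, $K*P$ would be constant on $\mathbb R$, which is impossible for a probability density.

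In the second case, let $P$ be uniform on $[-B,B]$. Every $t$ with $|t|\le B-\varepsilon$ is a Bayes act. The corresponding translates of $K$ are supported in $[-B,B]$, and their Fourier transforms show that they are linearly independent. Lemma 1(b) applies for every $M$.

Finally, suppose $a_n=b_{n-1}/b_n$ is summable, and set $a_0=a_1$. The convolution $K$ of the centered uniform densities of widths $a_0,a_1,\dots$ has compact support and satisfies $|K^{(n)}|\le2^nb_n/a_0$ (Hörmander 1983, Theorem 1.3.5). Convolution preserves symmetric unimodality, so $K$ is a window in the class. ∎

Thus discontinuity of a statistic does not force infinite complexity. The distinction between these smoothness classes is whether they contain bump functions, the building blocks of Dearborn and Frongillo's proof.

Now take the Gaussian window, which up to normalization is $\varphi(x)=e^{-|x|^2/2}$. The kernel mode is then the mode of the Gaussian mixture with mixing measure $P$. Dearborn and Frongillo treat mixtures with unrestricted means, observing a draw from the mixture. Here the means are bounded, and we observe a draw from $P$. Let $\xi_m$ be the largest zero of $He_m$, the monic orthogonal polynomial of degree $m$ for the standard normal distribution.

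**Theorem 2.** *For the Gaussian kernel mode on $[-B,B]$ with $\xi_m<B\le\xi_{m+1}$, we have $\operatorname{cvx}(L)=\operatorname{iden}(L)=2m-1$.*

The complexity is therefore $1$ up to $B=1$, then $3$ up to $\sqrt3$, then $5$ up to $\sqrt{3+\sqrt6}$. Since $\xi_m\sim2\sqrt m$ (Szegő 1975), it is asymptotic to $B^2/2$. The largest possible number of local maxima of such a mixture is known to be of order $B^2$ as well (Dytso et al. 2020; Kashyap and Krishnapur 2020). Our convex upper bound replaces a measure by a dominating quadrature rule, an idea also used for complete classes in optimal design (Dette and Melas 2011).

In higher dimensions, analyticity no longer suffices.

**Theorem 3.** *Let $d\ge2$, let $\mathcal Y=T$ be the closed ball of radius $B$ about the origin in $\mathbb R^d$, and let $L(t,y)=-\varphi(t-y)$. Then $\operatorname{cvx}(L)$ is finite if $B<\sqrt2$ and infinite if $B>\sqrt2$.*

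Tied modes already occur for $B>1$. The transition at $\sqrt2$ marks the appearance of closed curves of modes.

These results also bear on empirical risk minimization. Suppose (iii) holds, and some affine function of a covariate $X$ is always a Bayes act for $Y$ given $X$. Its moment vector is a polynomial of degree at most $D$ in $X$. The polynomial maps of this degree which send the support of $X$ into $C$ form a finite-dimensional convex class, on which the surrogate risk is convex. Averaging (1) over $X$ bounds the excess risk of the linked predictor by $2(k+1)$ times its excess surrogate risk in this class. Well-specified linear modal regression with a fixed analytic window and bounded outcomes thus reduces to a convex problem whose dimension does not depend on the desired accuracy.

## 5 Discussion

Our positive results concern smoothed modes with a fixed window, so they are consistent with the impossibility results for the mode itself. Theorem 2 shows how the two meet: with outcomes in $[-1,1]$ and Gaussian bandwidth $h\to0$, the complexity is asymptotic to $1/(2h^2)$.

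We leave several questions open. The degree in Theorem 1 depends on the size of the neighborhood and on derivatives of the loss, and we make no claim about running time. It would be useful to know how it grows for common robust losses. We do not know whether (iv) is equivalent to (i) when $d\ge2$, or what happens at $B=\sqrt2$ in Theorem 3. Finally, our convex surrogates and identifiable maps come from separate constructions. Whether one finite-dimensional intermediate property can be both elicitable and identifiable, as Dearborn and Frongillo's main definition requires, remains open for the multimodal Gaussian kernel mode.

## A Omitted Proofs

*Proof (of Lemma 2).* Rescale so that $T$ has diameter at most $1$. For points $x_0,\dots,x_M\in T$, write
$$W(t)=\prod_{j=0}^M|t-x_j|^2,\qquad W_i(t)=\prod_{j\ne i}|t-x_j|^2,\qquad \omega_i=\prod_{j\ne i}|x_i-x_j|.$$
Note that $\omega_i\le\min_{j\ne i}|x_i-x_j|\le1$. Choose $\eta>0$ so that $\|\eta W-\sum a_iW_i\|_n<\varepsilon$ for all such points and all $a_i\in[0,\eta]$. Put $c=\eta/(5(M+1))$. Fix $\tau>0$ and let $F=f+\tau$.

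**Claim 1.** *No distinct points $x_0,\dots,x_M\in T$ satisfy $F(x_i)\le c\,\omega_i^4$ for all $i$.*

Suppose such points exist, and consider
$$\mathcal A=\Big\{a\in[0,\infty)^{M+1}:\ \sum_ia_iW_i\le F+\eta W\text{ on }T\Big\}.$$
Evaluating at $x_i$ gives $a_i\le c\,\omega_i^2\le\eta$, so $\mathcal A$ is compact. Since $F>0$, it contains vectors with positive entries. Let $a$ maximize $\prod a_i$ over $\mathcal A$. Put $S=\sum a_iW_i$ and $Z=\{t\in T:S(t)=F(t)+\eta W(t)\}$.

For each $i$ there is $s_i\in Z$ with $(M+1)a_iW_i(s_i)\ge S(s_i)$. Otherwise, by compactness, $\kappa a_iW_i<S$ on $Z$ for some $\kappa>M+1$. Replace $a$ by $(1-\sigma)a+\sigma\kappa a_ie_i$, where $e_i$ is the $i$th unit vector and $\sigma>0$ is small. This lowers $S$ near $Z$, and there is slack elsewhere, so the new vector lies in $\mathcal A$. But it multiplies the product by $(1-\sigma)^M(1+(\kappa-1)\sigma)>1$, a contradiction.

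At $s_i$ we therefore have
$$(M+1)a_iW_i(s_i)\ge F(s_i)+\eta W(s_i)>\eta\,|s_i-x_i|^2\,W_i(s_i).$$
Hence $|s_i-x_i|^2<(M+1)a_i/\eta\le\omega_i^2/5$, and the $s_i$ are distinct. They are $M+1$ minimizers of $f+\eta W-S$, contradicting the hypothesis. This proves the claim.

Now choose $x_1,\dots,x_M\in T$ to maximize
$$\prod_{1\le i<j\le M}|x_i-x_j|^4\Big/\prod_{i=1}^MF(x_i).$$
These points are distinct. Let $x_0$ be any other point of $T$. Replacing $x_i$ by $x_0$ cannot increase the maximum, which rearranges to $F(x_i)/\omega_i^4\le F(x_0)/\omega_0^4$. Claim 1 now gives $F(x_0)>c\,\omega_0^4$. Thus $f(t)+\tau\ge c\prod_{i=1}^M|t-x_i|^4$ on $T$. Let $\tau\to0$ along a sequence for which the points converge. ∎

We will use Kergin interpolation (Kergin 1980), with the following consequence of the integral formula of Micchelli and Milman (1980). For $F\in C^N(T)$ and nodes $z_1,\dots,z_N\in T$, with repetitions allowed, there is a polynomial $IF$ of degree less than $N$, with coefficients bounded by $C_N\|F\|_N$, such that
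$$|F(t)-IF(t)|\le C_N\|F\|_N\prod_{i=1}^N|t-z_i|\qquad(t\in T).\tag{2}$$
The constant $C_N$ depends only on $N$ and $T$.

*Proof (of Theorem 1).*

**(i) implies (iii).** Suppose $\operatorname{ties}(L')\le M$ whenever $\|L'-L\|_n<2\varepsilon$. Put $N=4M$. We may assume $n>N$. Fix any $L'$ with $\|L'-L\|_n<\varepsilon$, and let $R_P$, $f_P$ and $\ell$ refer to $L'$. Adding a polynomial $q(t)$ to $L'$ adds $q$ to every risk. So Lemma 2 applies to every $f_P$, with $c$ independent of $L'$ and $P$.

All the functions $L'_y$ and $f_P$ lie in a fixed bounded subset of $C^n(T)$, which is precompact in $C^N(T)$. Polynomials are dense in $C^N(T)$. Hence there is a single $D\ge N$ such that every $F$ in this subset has a polynomial $g_0$ of degree at most $D$ with $C_N\|F-g_0\|_N\le c/5$.

Fix $P$ and write $f=f_P$. Use each point from Lemma 2 as a node four times, and put $g=g_0+I(F-g_0)$. Then $g$ has degree at most $D$, and (2) gives $|F-g|\le f/5$ on $T$. Consequently, if $\nu$ and $\nu'$ have the same moments up to degree $D$,
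$$|\nu(F)-\nu'(F)|\le\tfrac15\big(\nu(f)+\nu'(f)\big).$$
Taking $F=f$ yields $\nu'(f)\le\frac32\nu(f)$. Taking $F=L'_y$ then yields $|\nu(L'_y)-\nu'(L'_y)|\le\frac12\nu(f)$. For every $\nu$ with moments $u$, we obtain
$$\nu(L'_y)-\tfrac12\nu(f)\le\ell(u,y)\le\nu(L'_y).$$
The function $\ell(u,\cdot)$ is continuous, since $y\mapsto L'_y$ is continuous in the uniform norm. Integrating against $P$,
$$\min R_P+\tfrac12\nu(f)\le E_P\ell(u,Y)\le\min R_P+\nu(f).\tag{3}$$
The surrogate risk therefore has minimum $\min R_P$, attained at the moments of $\delta_r$ for $r\in\Gamma(P)$.

By Carathéodory's theorem, each $u\in C$ is the moment vector of a measure $\nu$ with at most $k+1$ atoms. Select one measurably, and let $\psi(u)$ be a heaviest atom. Then $f(\psi(u))\le(k+1)\nu(f)$, and (3) gives (1). Exactness follows.

**(iii) implies (ii).** This is immediate.

**Each of (ii) and (iv) implies (i).** Suppose (i) fails, and fix $M$ and an open neighborhood of $L$. It contains a loss $L'$ for which some $P$ has distinct Bayes acts $t_0,\dots,t_M$. Let $Q$ be uniform on $M+1$ outcomes, and put $P'=(1-s)P+sQ$. Choose continuous functions $h_1,\dots,h_M$ on $\mathcal Y$ which have mean zero and are linearly independent under $P'$. Choose polynomials $\lambda_1,\dots,\lambda_M$ with $\lambda_j(t_i)=\mathbf 1\{i=j\}$. With risks computed from $L'$, define
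$$L''(t,y)=L'(t,y)+R_P(t)-R_{P'}(t)+\sigma\sum_{j=1}^M\lambda_j(t)h_j(y).$$
For small $s>0$, and then small $\sigma$, this loss lies in the neighborhood. Its risk under $P'$ is $R_P$, so all the $t_j$ are Bayes acts. The Gram determinant in $L^2(P')$ of the functions $L''(t_j,\cdot)-L''(t_0,\cdot)$ is a polynomial in $\sigma$, whose leading coefficient is the Gram determinant of the $h_j$. It is thus nonzero for small $\sigma\ne0$. By Lemma 1(b), both complexities of $L''$ are at least $M$.

**For $d=1$, (i) implies (v).** By Lemma 2, every zero of $f_P$ has order at most $4M$.

**For $d=1$, (v) implies (iv).** By compactness of $\mathcal P\times T$, there are $n$ and $\delta>0$ with
$$\max_{0\le j\le n}|f_P^{(j)}(t)|>2\delta\quad\text{for all }P\text{ and }t.$$
Divide $T$ by a finite grid into closed intervals on which every $R_P^{(j)}$, $j\le n$, oscillates by less than $\delta/8$. Both conditions persist near $L$, so it suffices to bound $\operatorname{iden}$ in terms of $n$ and the grid.

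Let $s(P)$ list the values of $R_P,\dots,R_P^{(n)}$ on the grid. If $s(P)=s(Q)$, then $|f_P^{(j)}-f_Q^{(j)}|<\delta/2$ on $T$ for all $j\le n$. For each value $s$ and each grid interval $J$, we may therefore fix $j=j(s,J)\le n$ such that $f_Q^{(j)}$ has no zero on $J$ whenever $s(Q)=s$.

Let $Z(P)$ consist of the grid together with, for each $J$, the zeros in $J$ of $R_P^{(i)}$ for $1\le i<j(s(P),J)$. By Rolle's theorem, each $J$ contributes at most $n^2$ such zeros. Let $\hat\Gamma(P)$ report the set $Z(P)$ and the values of $R_P,\dots,R_P^{(n)}$ on it. Every Bayes act lies in $Z(P)$, so this report determines $\Gamma(P)$.

The reported values impose a bounded number of equations of the form $E_Q\,\partial_t^iL(z,Y)=\text{constant}$. We must show that any solution $Q$ has $\hat\Gamma(Q)=\hat\Gamma(P)$. Clearly $s(Q)=s(P)$. Take an open gap between consecutive points of $Z(P)$, in an interval with $j\ge2$. On this gap $R_Q^{(j)}$ has no zero. Suppose $R_Q^{(i+1)}$ has none, where $1\le i<j$. Then $R_Q^{(i)}$ is strictly monotone on the gap. Its endpoint values equal those of $R_P^{(i)}$, which has no zero in the gap, so they are not of strictly opposite signs. Hence $R_Q^{(i)}$ has no zero there either. Downward induction gives $Z(Q)\subseteq Z(P)$, and agreement of the reported values gives equality. ∎

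*Proof (of Proposition 1).* Otherwise there are losses converging to $L$ in every norm $\|\cdot\|_n$, and distributions $P_j\to P$, whose risks $R_j$ have at least $j$ minimizers. Then $R_j\to R_P$ in every such norm. The set $\Gamma(P)$ is compact and discrete, hence finite, and the minimizers of $R_j$ accumulate only there.

Fix $r\in\Gamma(P)$ and a small closed complex ball about $r$ containing no other zero of $\nabla R_P$. Let $\mu$ be the multiplicity of this zero. By Rouché's theorem in $\mathbb C^d$ (Aizenberg and Yuzhakov 1983), every holomorphic map sufficiently close to $\nabla R_P$ on the ball has at most $\mu$ zeros in it.

Suppose infinitely many $R_j$ have $\mu+1$ minimizers in the ball. Let $g_j$ be the coordinatewise Kergin interpolant of $\nabla R_j-\nabla R_P$ at these points. It has degree at most $\mu$, and its coefficients tend to zero. Yet $\nabla R_P+g_j$ vanishes at all $\mu+1$ points, a contradiction. Summing over $r$ bounds the number of minimizers of $R_j$ for large $j$, contrary to our assumption. ∎

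*Proof (of Theorem 2).* Let $K_y(t)=\varphi(t-y)$, and let $X$ be standard normal.

**Lower bound.** For a measure $\pi$, put
$$F_\pi(t)=1-\int K_y(t)e^{y^2/2}\,d\pi(y)=e^{-t^2/2}\Big(Ee^{tX}-\int e^{ty}\,d\pi(y)\Big).$$
Let $\pi_m$ be the Gauss–Hermite rule. It is supported on the zeros of $He_m$, which lie in $(-B,B)$, and it matches the moments of $X$ of orders $0,\dots,2m-1$. The error of Gaussian quadrature is positive for functions with positive $2m$th derivative. Hence $F_{\pi_m}(t)>0$ for $t\ne0$, and its zero at $0$ has order exactly $2m$.

The map from $m$ weights and $m$ nodes to these $2m$ moments has a nonsingular Jacobian at $\pi_m$, by the confluent Vandermonde determinant. So we can add small masses at $2m$ further points of $[-B,B]$, and adjust the original weights and nodes to restore the moments. Call the result $\pi'$. Since $F_{\pi'}=O(t^{2m})$, the measure $\pi=(1-s)\pi_m+s\pi'$ has $F_\pi>0$ on $T\setminus\{0\}$ for small $s>0$.

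Let $P$ be proportional to $e^{y^2/2}d\pi(y)$. Then $\Gamma(P)=\{0\}$ and $f_P=O(t^{2m})$. Apply Lemma 1(a) with $Q_i=\delta_{y_i}$, where the $y_i$ are the atoms of $P$. Every $a\in H$ satisfies $R_a^{(j)}(0)=0$ for $1\le j\le 2m-1$, that is,
$$\sum_ia_i\varphi(y_i)He_j(y_i)=0.$$
There are at least $2m$ atoms, so these $2m-1$ equations are independent. Both complexities are therefore at least $2m-1$.

**An auxiliary operator.** All maximizers of $\varphi*P$ lie in the convex hull of the support of $P$. For the upper bounds we may thus take $B=\xi_{m+1}$. Define
$$\chi(y)=\frac{He_{m+1}(y)^2}{y^2-B^2},\qquad \Lambda F=e^{-t^2/2}\,\chi\!\left(\tfrac{d}{dt}\right)\!\big(e^{t^2/2}F\big),\qquad U=\ker\Lambda.$$
The polynomial $\chi$ is even and monic, has degree $2m$, and has only real roots. It is nonpositive on $[-B,B]$ and nonnegative outside. It is the product of $He_{m+1}$ and a polynomial of lower degree, so $E\chi(X)=0$. For $|y|\le B$ it follows that
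$$\Lambda K_y=\chi(y)K_y\le0,\qquad \Lambda1=e^{-t^2/2}E\big[\chi(X)(\cosh tX-\cosh tB)\big]\ge0,\tag{4}$$
with $\Lambda1>0$ for $t\ne0$. Note also that $K_B\in U$.

Since the roots of $\chi$ are real, $U$ is an extended complete Chebyshev space of dimension $2m$. We use three classical facts about such spaces (Karlin and Studden 1966, Chapters II and XI; Schumaker 2007, Chapter 9). Zeros are counted with multiplicity.

* (F1) Interpolation from $U$ at any $2m$ real nodes is uniquely solvable. Any $2m-1$ nodes are exactly the zeros of some nonzero element of $U$.
* (F2) Suppose $G$ is smooth, $\Lambda G\ge0$ on $T$, and $G$ vanishes at $s_1,\dots,s_{2m}\in T$. Then the continuous extension of $G(t)/\prod(t-s_i)$ is nonnegative on $T$. It is positive at $t$ unless $\Lambda G$ vanishes on the whole convex hull of $t,s_1,\dots,s_{2m}$.
* (F3) Every finite positive measure $\nu$ on $T$ agrees on $U$ with a positive measure $\hat\nu$ on $T$ having at most $m$ atoms.

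If $\Lambda F\ge0$, interpolate $F$ doubly at $m$ points of $T$ which include the atoms of $\hat\nu$. By (F2) the interpolant lies below $F$, so $\hat\nu(F)\le\nu(F)$. With (4), this gives
$$\hat\nu(1)\le\nu(1),\qquad\hat\nu(K_y)\ge\nu(K_y)\quad(|y|\le B).\tag{5}$$

**Convex upper bound.** Take the moment surrogate for a basis of $U_0=\{g\in U:g(0)=0\}$. Its dimension is $2m-1$, and $U=U_0\oplus\mathbb RK_B$. Given $u$, let $\nu_u$ maximize $\nu(K_B)$ among probability measures with moments $u$. Then $\hat\nu_u$ is a probability measure. Indeed, its mass is at most $1$ by (5), and placing any missing mass at $0$ would increase the integral of $K_B$ without changing $u$.

If $\nu$ is any probability measure with moments $u$, then $\nu+s\delta_0$ agrees with $\hat\nu_u$ on $U$ for some $s\ge0$. By (5), $\hat\nu_u(K_y)\ge\nu(K_y)$ for all $y\in\mathcal Y$. Thus the same measure attains the minimum in Definition 4 for every outcome, and
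$$E_P\ell(u,Y)=\hat\nu_u(R_P)\ge\min R_P.$$
Equality holds at the moments of $\delta_r$ for $r\in\Gamma(P)$. Linking $u$ to any atom of $\hat\nu_u$ therefore makes the surrogate exact.

**Identification upper bound.** Write $p_P=\varphi*P$ and $F_P=1-p_P/\max p_P$. Let $g_P$ be the unique minimizer of $\int_Te^{-g}$ over the compact convex set
$$\mathcal G_P=\{g\in U:0\le g\le F_P\text{ on }T\},$$
and put $G=F_P-g_P\ge0$.

The function $G$ has at least $2m$ zeros in $T$. Otherwise (F1), with any extra nodes placed outside $T$, gives $h\in U$ with exactly the same zeros in $T$. A nonzero multiple of $h$ would lie between $0$ and $G$, and adding it would improve $g_P$.

Let $s_1\le\dots\le s_{2m}$ be zeros of $G$ in $T$. By (4), $\Lambda G\ge\Lambda1$. So by (F2), $G/\prod(t-s_i)$ is positive on $T$, except possibly at $t=0$ when all $s_i=0$. In particular the list $s$ is unique. Let $r=\min\Gamma(P)$. Since $F_P(r)=0$, we have $g_P(r)=0$, and $r$ is among the $s_i$.

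Report $\hat\Gamma(P)=(r,s,g_P)$, and require of a distribution $Q$ that
$$p_Q(r)(1-g_P)-p_Q\quad\text{vanish at }s_1,\dots,s_{2m}.$$
These conditions are linear in $Q$ and hold for $Q=P$. The condition on the value at $r$ is automatic, which leaves $2m-1$ equations.

Suppose $Q$ satisfies them, and put $\tilde G=1-g_P-p_Q/p_Q(r)$. Then (F2) applies to $\tilde G$ as it did to $G$, so $\tilde G$ is nonnegative with the same zero set. Hence $F_Q=\tilde G+g_P$, $\Gamma(Q)=\Gamma(P)$, and $g_P\in\mathcal G_Q$.

The sets $\mathcal G_P$ and $\mathcal G_Q$ have the same feasible directions at $g_P$. If some $s_i\neq0$, this is because $G$ and $\tilde G$ are within constant factors of each other. If all $s_i=0$, both are $O(t^{2m})$ and positive away from $0$, while a nonzero $h\in U$ vanishes to order less than $2m$. So, for either function, a small positive multiple of $h$ lies below it exactly when $h\le0$ near $0$. By first-order optimality, $g_Q=g_P$. Thus $\hat\Gamma(Q)=\hat\Gamma(P)$, as required. ∎

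*Proof (of Theorem 3).* Write $p=\varphi*P$.

Suppose $B>\sqrt2$, and let $P$ be uniform on a circle of radius $B$ about the origin. If $t'$ is the projection of $t$ onto the plane of the circle, then
$$p(t)=e^{-(|t|^2+B^2)/2}I_0(B|t'|),$$
where $I_n$ denotes the modified Bessel function. The maximizers lie in this plane. There $p(t)/p(0)=1+(B^2/4-1/2)|t|^2+O(|t|^4)$, so the origin is not a maximizer. Hence $\Gamma(P)$ contains a circle of some radius $\rho>0$.

For $t$ at angle $\theta$ on that circle, the function $y\mapsto e^{t\cdot y}$ on the support of $P$ has Fourier coefficients $I_n(B\rho)e^{-in\theta}$, and every $I_n(B\rho)$ is positive. These functions are therefore linearly independent for distinct $\theta$. Lemma 1(b) gives $\operatorname{cvx}(L)=\infty$.

Now suppose $B<\sqrt2$, and fix any $P$. Consider the map $\Phi(t)=t+\nabla\log p(t)$. It is the mean of the distribution proportional to $e^{t\cdot y}dP(y)$, and its Jacobian is the covariance matrix of that distribution. Its eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ sum to at most $B^2$. At every point of $\mathbb R^d$, therefore,
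$$\lambda_2<1,\qquad\lambda_1\lambda_2\le B^4/4<1.\tag{6}$$
Maximizers of $p$ are fixed points of $\Phi$, so they lie in $\mathcal Y$. We may thus enlarge $T$, without changing $\Gamma$, so that they are interior. By Proposition 1 and Theorem 1, it remains to show that they are isolated complex critical points.

By (6), the Hessian of $p$ at a maximizer $r$ has rank at least $d-1$. After a rotation, the implicit function theorem shows that the equations $\partial_1p=\dots=\partial_{d-1}p=0$ define a holomorphic curve near $r$, parametrized by the last coordinate and real for real parameters. On this curve, either $\partial_dp$ has an isolated zero at $r$, as desired, or it vanishes identically. In the second case $p$ is constant along the curve, and $\Gamma(P)$ is a smooth arc near $r$.

The non-isolated points of $\Gamma(P)$ therefore form a compact one-dimensional manifold without boundary. If the second case ever occurs, this manifold contains a smooth closed curve $\gamma$ which $\Phi$ fixes pointwise. We exclude this with an area argument of Bendixson type (Li and Muldowney 1993). Let $S$ be a smooth map of a disc into $\mathbb R^d$ with boundary $\gamma$, and let $\alpha$ be a smooth compactly supported one-form with $\int_\gamma\alpha\ne0$. Every iterate $\Phi^n\circ S$ has boundary $\gamma$. By (6), its area is at most $(B^4/4)^n$ times that of $S$. Stokes' theorem gives
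$$\int_\gamma\alpha=\int_{\Phi^n\circ S}d\alpha\longrightarrow0,$$
a contradiction. ∎
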